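# Sharp Generalization Bounds for Soft $K$-Means via Poisson Races

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Şimşekli and Erdogdu bounded the generalization error of soft $K$-means trained by SGD by $\widetilde O(\sqrt{K/n})$, with a constant that is exponential in the inverse temperature $\zeta$. We determine how far this bound can be improved. For data in a ball of radius $R$ in arbitrary dimension and $2\zeta R^2\ge1$, the worst-case error over all choices of centers is
$$\Theta\Big(\frac1\zeta\log\Big(1+\frac{e^{\zeta R^2}}{\sqrt n}\Big)\Big)$$
whenever $K\ge\min\{n,e^{2\zeta R^2}\}$, and the upper bound holds for every $K$. Thus the factors $\sqrt K$ and $\log n$ can be removed, and the price of removing them is exactly $e^{\zeta R^2}/\zeta$. Below the critical sample size $e^{2\zeta R^2}$ we also find the leading constant. Finally, we construct SGD trajectories whose error stays within a factor $O(\sqrt{\zeta R^2})$ of the worst case at every iteration. Hence no argument localized to the trajectories of SGD can improve the exponent.

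## 1 Introduction

Soft $K$-means clustering at inverse temperature $\zeta>0$ is the problem
$$\min_{\theta\in\Theta}\big\{F(\theta):=\mathbb E f(\theta;Z)\big\},\qquad f(\theta;z):=-\frac1\zeta\log\sum_{j=1}^Ke^{-\zeta\|\theta_j-z\|^2}. \tag{1}$$
Here $Z$ takes values in the ball $\mathcal B_R^d\subset\mathbb R^d$ of radius $R$ about the origin, and $\Theta=(\mathcal B_R^d)^K$. A learner observes i.i.d. copies $z_1,\dots,z_n$ of $Z$ and works with $\hat F(\theta):=\frac1n\sum_if(\theta;z_i)$. We ask how large the *generalization error* $|\hat F-F|$ can be when $d$ is unrestricted.

For hard labels ($\zeta=\infty$), a long line of work has led to the learning rate $\sqrt{K\log K/n}$ [BLL98, AC21, CLS25, Opt26]. Less is known for soft labels. The bounds of [TD13, LBK16] depend on $d$, and the bound of [LL21] is linear in $K$. Park, Şimşekli and Erdogdu [PSE22, Theorem 3.2] covered only the points that SGD can reach and obtained $\widetilde O(\sqrt{K/n})$, uniformly over initializations and index sequences. Their covering argument was later simplified in [SEH+23].

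Two general tools also apply to (1). The $\ell_\infty$ contraction inequality of [FR19] gives $\widetilde O(R^2\sqrt{K/n})$. Alternatively, the function $\frac1K\sum_je^{-\zeta\|\theta_j-z\|^2}$ lies in the unit ball of a Gaussian kernel space and is at least $e^{-4\zeta R^2}$, so scalar contraction gives $O(e^{4\zeta R^2}/(\zeta\sqrt n))$. We know of no earlier work that determines the dependence on the temperature. We prove the following.

- **An effective number of clusters.** However large $K$ is, soft $K$-means behaves statistically as if it had at most $e^{2\zeta R^2}$ clusters.
- **Matching upper and lower bounds.** For $K,n\ge e^{2\zeta R^2}$, the worst-case error is $\Theta(e^{\zeta R^2}/(\zeta\sqrt n))$, with absolute constants. For $n\le\min\{K,e^{2\zeta R^2}\}$, it is $2R^2-\zeta^{-1}\log n+O(\zeta^{-1}+R^2/\sqrt n)$.
- **Lower bounds along SGD trajectories.** For every step size allowed in [PSE22], SGD can sustain nearly this error for all time.

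**Notation and problem setup.** The letters $c,C$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and $e_1,e_2,\dots$ are orthonormal. We write $P$ for the data distribution and $P_n$ for the empirical distribution. Put
$$\beta:=2\zeta R^2,\qquad \Delta_n(K,\zeta):=\sup_{d,P}\ \mathbb E\sup_{\theta\in\Theta}|\hat F(\theta)-F(\theta)|.$$
For $b\ge0$, let
$$M_b:=\min\{K,e^b\},\qquad\tau_b:=1+b-\log M_b,$$
and abbreviate $M:=M_\beta$ and $\tau:=\tau_\beta$. Note that $\tau=1$ when $K\ge e^\beta$. An SGD step with step size $\eta$ at a sample $z$ is
$$\theta_j\leftarrow\theta_j-2\eta\,p_j(z)(\theta_j-z),\qquad p_j(z):=\frac{e^{-\zeta\|\theta_j-z\|^2}}{\sum_ke^{-\zeta\|\theta_k-z\|^2}}. \tag{2}$$

## 2 Main results

Section 2.1 explains where the number $e^\beta$ comes from. Section 2.2 gives the worst-case error, and Section 2.3 gives the lower bounds for SGD.

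### 2.1 An effective number of clusters

Let $\mathcal N_K$ be the set of probability measures on the unit ball with at most $K$ atoms. For $K=\infty$, any finite number of atoms is allowed. For $\nu\in\mathcal N_K$ and $\|x\|\le1$, define
$$\psi_{b,\nu}(x):=\log\sum_\alpha\nu(\alpha)e^{b\langle\alpha,x\rangle},\qquad \pi_x(\alpha):=\nu(\alpha)e^{b\langle\alpha,x\rangle-\psi_{b,\nu}(x)}.$$
Sums over $\alpha$ run over the atoms of $\nu$. If $\nu\propto\sum_je^{-\zeta\|\theta_j\|^2}\delta_{\theta_j/R}$, then
$$f(\theta;z)=\|z\|^2-\zeta^{-1}\psi_{\beta,\nu}(z/R)+\text{a term independent of }z, \tag{3}$$
and $\pi_{z/R}$ is the soft label of $z$.

To count clusters, give each center the largest label that it receives from any point, and add up these numbers. The result is the Shtarkov sum [Sht87] of the family $(\pi_x)$. It is at most $e^b$, even if points far from the center receive an extra weight.

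**Lemma 2.1.** *For every $b>0$ and $\nu\in\mathcal N_\infty$,*
$$\sum_\alpha\ \max_{\|x\|\le1}\ \pi_x(\alpha)\,e^{b\|\alpha-x\|^2/4}\le e^b .$$

*Proof.* Let $S$ be the sum, let $x_\alpha$ attain the maximum for $\alpha$, and let $Q(\alpha)$ be the corresponding term divided by $S$. Then
$$\log S=\mathbb E_Q\Big[\log\frac{\nu(\alpha)}{Q(\alpha)}+b\langle\alpha,x_\alpha\rangle-\psi_{b,\nu}(x_\alpha)+\frac b4\|\alpha-x_\alpha\|^2\Big].$$
Put $\bar\alpha=\mathbb E_Q\alpha$ and $\bar x=\mathbb E_Qx_\alpha$. Jensen's inequality gives $\psi_{b,\nu}(x)\ge\mathbb E_Q\log(\nu/Q)+b\langle\bar\alpha,x\rangle$ for every $x$. Also,
$$-\langle\bar\alpha,\bar x\rangle\le\tfrac14\|\bar\alpha-\bar x\|^2\le\tfrac14\mathbb E_Q\|\alpha-x_\alpha\|^2.$$
Therefore
$$\log S\le b\,\mathbb E_Q\big[\langle\alpha,x_\alpha\rangle+\tfrac12\|\alpha-x_\alpha\|^2\big]=\tfrac b2\,\mathbb E_Q\big[\|\alpha\|^2+\|x_\alpha\|^2\big]\le b.\qquad\square$$

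The cancellation of the normalizing constant here resembles the one behind the symmetrized information identity for Gibbs measures in [ABT+21].

### 2.2 The worst-case generalization error

**Theorem 2.1.** *Let $\beta\ge1$. For all $K$ and $n$,*
$$\Delta_n(K,\zeta)\le\frac{C\tau^2}{\zeta}\sqrt{\frac Mn}\le\frac{C'e^{\zeta R^2}}{\zeta\sqrt n}.$$
*If $n\ge M$, then*
$$\Delta_n(K,\zeta)\ge\frac{c\,\tau}{\zeta}\sqrt{\frac Mn}.$$

**Remark.** For $K\ge e^\beta$ the bounds match up to an absolute constant. For $\beta\le1$, the proof gives $\Delta_n\le CR^2/\sqrt n$. Since $f(\theta;\cdot)$ oscillates by at most $4R^2$, McDiarmid's inequality turns each upper bound into one that holds with probability $1-\delta$, at an additive cost of $4R^2\sqrt{\log(1/\delta)/(2n)}$.

For comparison, the contraction factor in [PSE22, Theorem 3.2] satisfies $\gamma^2\ge1-e^{-8\zeta(R+1)^2}$. For large $n$, their bound is therefore at least of order $R^2e^{4\zeta(R+1)^2}\sqrt K\log n/\sqrt n$.

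When there are fewer samples than effective clusters, we obtain the leading constant as well.

**Theorem 2.2.** *If $\beta\ge1$ and $n\le M$, then*
$$2R^2-\frac{\log(2n)}\zeta\ \le\ \Delta_n(K,\zeta)\ \le\ 2R^2-\frac{\log n}\zeta+\frac C\zeta+\frac{5R^2}{\sqrt n}.$$

**Corollary 2.1.** *If $\beta\ge1$ and $K\ge\min\{n,e^\beta\}$, then*
$$\Delta_n(K,\zeta)\asymp\frac1\zeta\log\Big(1+\frac{e^{\zeta R^2}}{\sqrt n}\Big).$$
*The upper bound holds for every $K$.*

**A critical temperature.** Fix $R$ and $a>0$, and take $K\ge n$ and $\zeta=a\log n$. The two theorems give
$$\lim_{n\to\infty}\Delta_n(K,\zeta)=\max\{0,\ 2R^2-1/a\}.$$
Thus an overparameterized model starts to overfit at $\zeta=\log n/(2R^2)$.

All of these upper bounds follow from one estimate.

**Proposition 2.1.** *For $K\in\mathbb N\cup\{\infty\}$, $b>0$ and every distribution $P$ on the unit ball,*
$$\mathbb E\sup_{\nu\in\mathcal N_K}|(P_n-P)\psi_{b,\nu}|\le C\min\{b,1\}\,\tau_b^2\sqrt{M_b/n}.$$

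The proof, given in Appendix B, has three parts.

1. We differentiate in $b$. This replaces $\psi_{b,\nu}$ by the bounded function $x\mapsto\mathbb E_{\alpha\sim\pi_x}\langle\alpha,x\rangle$.
2. We represent this expectation exactly by the winner of a Poisson race, a device from [MTM14, LE18]. By Lemma 2.1, the winner is usually among the first $O(M_b)$ candidates.
3. We describe each candidate with $O(\tau_b^2)$ nats, using Gaussian perturbations as in the PAC-Bayesian chaining of [AC21]. The extra weight in Lemma 2.1 allows us to describe a center relative to a nearby data point. This is what avoids a polynomial loss in $b$.

### 2.3 Lower bounds along SGD trajectories

A lower bound over all of $\Theta$ need not limit a bound that is localized to SGD. The next theorem shows that here it essentially does.

**Theorem 2.3.** *Let $\beta\ge1$, let $m\ge2$ be an integer with $m\le\min\{K/2,\ 10^{-4}e^\beta/\beta\}$, and let $0<\eta\le K/(6m)$. Consider two settings.*

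*(a) $m$ is even, $n\ge16m\log m$, $Z$ is uniform on $\{Re_1,\dots,Re_m\}$, and $\varepsilon:=\frac1{20\zeta}\sqrt{m/n}$.*

*(b) $n=m$, $Z$ is uniform on $\{Re_1,\dots,Re_d\}$ with $d\ge\beta n^3$, and $\varepsilon:=2R^2-(3+\log n)/\zeta$.*

*In each setting, with probability at least $1-C/m$ over the sample, there is an initialization $\theta^{(0)}\in\Theta$ with both of the following properties.*

1. *If SGD cycles through $m$ samples with distinct values, then $F(\theta^{(t)})-\hat F(\theta^{(t)})\ge\varepsilon$ for every $t\ge0$.*
2. *If the indices are i.i.d. uniform, then for any $t_0$ the same inequality holds for all $t\le t_0$ with probability at least $1-(m+t_0)e^{-K/(6m\eta)}$.*

*In setting (b), $\theta^{(0)}$ spreads the centers as evenly as possible over the sample points.*

**Remark.** Theorem 3.2 of [PSE22] allows $\eta<Ke^{-4\zeta(R+1)^2}$. Such step sizes satisfy $\eta\le Ke^{-2\beta}\le K/(6m)$, so all of them are covered. They also satisfy $K/(6m\eta)\ge e^\beta$, so under random sampling the error persists for a time doubly exponential in $\beta$.

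For large $\beta$ and $K\ge e^\beta$, setting (a) gives an error of at least $c\,e^{\zeta R^2}/(\zeta\sqrt{\beta n})$. Any bound with the quantifiers of [PSE22] can therefore improve on Theorem 2.1 by at most a factor $O(\sqrt\beta)$. Setting (b) attains the leading term of Theorem 2.2.

## 3 Applications

Proposition 2.1 permits arbitrary mixture weights, which gives two further consequences. For a probability measure $\nu$ on $\mathcal B_R^d$, let $p_\nu$ be the density of the Gaussian mixture $\nu*N(0,\frac1{2\zeta}I)$. For distributions $P,Q$ on $\mathcal B_R^d$, define the entropic transport cost
$$\mathrm{OT}_\zeta(P,Q):=\inf_{\gamma}\Big\{\int\|x-y\|^2d\gamma+\zeta^{-1}\mathrm{KL}(\gamma\|P\otimes Q)\Big\},$$
where $\gamma$ ranges over couplings of $P$ and $Q$.

**Corollary 3.1.** *For $\beta\ge1$ and all $n$,*
$$\sup_{d,P}\mathbb E\sup_\nu|(P_n-P)\log p_\nu|=\zeta\sup_{d,P}\mathbb E\sup_Q|\mathrm{OT}_\zeta(P_n,Q)-\mathrm{OT}_\zeta(P,Q)|\asymp\log\Big(1+\frac{e^{\zeta R^2}}{\sqrt n}\Big).$$

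Dimension-free parametric rates for entropic transport were proved in [RS22], with constants exponential in $\zeta$. Corollary 3.1 identifies the optimal dependence on $\zeta$ when the error is measured uniformly over the second marginal.

## 4 Discussions

**Temperature as a regularizer.** Choosing $2\zeta R^2\le(1-\kappa)\log n$ makes the error $O(R^2n^{-\kappa/2})$ for any number of centers and any algorithm that keeps them in the ball. If $2\zeta R^2\ge(1+\kappa)\log n$ and $K\ge2n$, Theorem 2.3(b) shows that for large $n$, SGD initialized at the sample points can have error of order $R^2$.

**Limitations.** When $K$ is much smaller than $e^\beta$, the two bounds in Theorem 2.1 differ by the factor $\tau$. In particular, our upper bound does not recover the hard-label rate as $\zeta\to\infty$.

The initializations in Theorem 2.3 depend on the sample, as [PSE22, Theorem 3.2] permits. We do not determine the rate for a fixed initialization, nor whether the loss of $\sqrt\beta$ in setting (a) is necessary. Our lower bounds concern the generalization error, and the minimax excess risk may be smaller.

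## A Technical results

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For $h\in\mathbb R^n$ and bounded $\mathcal H\subset\mathbb R^n$, put
$$\|h\|_n:=\|h\|/\sqrt n,\qquad\mathbb G(\mathcal H):=n^{-1/2}\,\mathbb E\sup_{h\in\mathcal H}\langle g,h\rangle.$$
We use the following standard facts [LT91, BLM13].

- **(F1) Symmetrization.** If a function class contains $0$, then $\mathbb E\sup_h|(P_n-P)h|\le6n^{-1/2}\,\mathbb E\,\mathbb G(\mathcal H)$, where $\mathcal H$ is its restriction to the sample.
- **(F2) Sudakov minoration.** For every $u>0$, $\mathcal H$ has a $u$-cover in $\|\cdot\|_n$ whose size $N$ satisfies $u\sqrt{\log N}\le C\,\mathbb G(\mathcal H)$.
- **(F3) Gaussian concentration.** If $\mathcal H_1,\dots,\mathcal H_N$ lie in the unit ball of $\|\cdot\|_n$, then $\mathbb G(\bigcup_j\mathcal H_j)\le\max_j\mathbb G(\mathcal H_j)+\sqrt{2\log N}$.
- **(F4) Change of measure.** For $X\ge0$, $\mathbb E_QX\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^X$.

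**Lemma A.1.** *Let $m$ be even and $n\ge m/2$. Let $\hat p_1,\dots,\hat p_m$ be the frequencies of $n$ uniform draws from $m$ points, and put $Y:=\sum_{l\le m/2}|\hat p_{2l-1}-\hat p_{2l}|$. Then*
$$\mathbb EY\ge\sqrt{m/(8n)},\qquad\mathbb E\sum_i|\hat p_i-1/m|\le\sqrt{m/n}.$$

*Proof.* The variable $X=n(\hat p_1-\hat p_2)$ has $\mathbb EX^2=\lambda:=2n/m\ge1$ and $\mathbb EX^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt\lambda/2$, which proves the first claim. The second follows from $\operatorname{Var}\hat p_i\le1/(mn)$. $\square$

## B Proofs of results in Section 2

### B.1 Bounding Gaussian complexity by a Poisson race

**Lemma B.1.** *Let $\Pi$ be a probability measure on a standard Borel space, and let $w_i\ge0$ and $v_i$, $i\le n$, be measurable functions on that space. Let $A,H\ge1$. Let $\mathcal Q$ be a family of probability measures such that each $Q\in\mathcal Q$ satisfies $0<\mathbb E_Qw_i<\infty$ and, with $W_i:=w_i/\mathbb E_Qw_i$,*
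$$\mathrm{KL}(Q\|\Pi)\le H,\qquad\frac1n\sum_i\mathbb E_QW_i^3\le A^2,\qquad\mathbb E_Q[v_i^2\mid w_i]\le2 .$$
*Then the vectors $h^Q:=(\mathbb E_Q[W_iv_i])_{i\le n}$ satisfy $\mathbb G(\{h^Q:Q\in\mathcal Q\})\le C\sqrt{AH}$.*

*Proof.* Let $T_1<T_2<\cdots$ be a rate-one Poisson process with i.i.d. marks $\omega_j\sim Q$. The *winner for $i$* is the index $J_i$ minimizing $T_j/w_i(\omega_j)$ among marks with $w_i>0$.

The points $(T_j/W_i(\omega_j),\omega_j)$ form a Poisson process with intensity $ds\otimes W_i\,dQ$. Hence $\omega_{J_i}$ has law $W_i\,dQ$, and $T_{J_i}/W_i(\omega_{J_i})$ is an independent standard exponential variable. It follows that
$$\mathbb Ev_i(\omega_{J_i})=h_i^Q,\qquad\mathbb ET_{J_i}^2=2\,\mathbb E_QW_i^3 .$$

For $l\ge0$, let $V^l_i$ be the value of $v_i$ at the winner among the arrivals in $[0,2^lA]$. Break ties by index, and set $V_i^l=0$ if there is no winner. Put $X^0=V^0$ and $X^l=V^l-V^{l-1}$.

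If $T_{J_i}\le2^{l-1}A$, then $X_i^l=0$. Conditioning on all pairs $(T_j,w_i(\omega_j))$ gives $\mathbb E(X_i^l)^2\le8\,\mathbb P(T_{J_i}>2^{l-1}A)$ for $l\ge1$, and $\mathbb E(X_i^0)^2\le2$. By Markov's inequality,
$$\mathbb E\|X^l\|_n^2\le64\cdot4^{-l}\qquad(l\ge0).$$
The same conditioning shows that $V_i^l\to v_i(\omega_{J_i})$ in $L^2$. Thus $h^Q=\sum_l\mathbb EX^l$.

The vector $X^l$ is a function of the marked process on $[0,2^lA]$, and this function does not depend on $Q$. The laws of that process under marks $Q$ and $\Pi$ have relative entropy $2^lA\,\mathrm{KL}(Q\|\Pi)$. Let $U^l=X^l/\|X^l\|$, with $0/0=0$. For fixed $g$, Cauchy–Schwarz and (F4) give
$$n^{-1/2}\langle g,\mathbb E_QX^l\rangle\le8\cdot2^{-l}\big(\mathbb E_Q\langle g,U^l\rangle^2\big)^{1/2}\le16\cdot2^{-l}\Big(2^lAH+\log\mathbb E_\Pi e^{\langle g,U^l\rangle^2/4}\Big)^{1/2}.$$
The right side does not depend on $Q$. Since $\mathbb E_ge^{\langle g,U\rangle^2/4}\le\sqrt2$ for $\|U\|\le1$, Jensen's inequality bounds its mean over $g$ by $16\cdot2^{-l}(2^lAH+1)^{1/2}$. Summing over $l$ proves the lemma. $\square$

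### B.2 The derivative in the inverse temperature

Fix $x_1,\dots,x_n$ in the unit ball. Define
$$\mathcal G(b):=\mathbb G\big(\{(\psi_{b,\nu}(x_i))_i:\nu\in\mathcal N_K\}\big),\qquad\mathcal D(b):=\mathbb G\big(\{(\partial_b\psi_{b,\nu}(x_i))_i:\nu\in\mathcal N_K\}\big).$$
Here $\partial_b\psi_{b,\nu}(x)=\sum_\alpha\pi_x(\alpha)\langle\alpha,x\rangle\in[-1,1]$. The second derivative in $b$ lies in $[0,1]$, so both $\mathcal G$ and $\mathcal D$ are finite and continuous.

**Lemma B.2.** *For every $b>0$,*
$$\mathcal D(b)\le C\tau_b\sqrt{M_b}+\frac{\mathcal G(b)}{4\tau_b^2}.$$

*Proof.* Write $\psi_i=\psi_{b,\nu}(x_i)$ and $\pi_i=\pi_{x_i}$. Fix $u>0$ and a vector $r\in\mathbb R^n$. We first treat the measures $\nu$ with $\|\psi-r\|_n\le u$. For each of them we construct a law $Q$ for Lemma B.1. The objects $\Pi,w_i,v_i$ will not depend on $\nu$.

*Step 1: a law on atoms and nearby data points.* Put
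$$D_i(\alpha):=\sqrt{b/\tau_b}\,\|\alpha-x_i\|,\qquad S:=eM_b,\qquad s(\alpha):=S^{-1}\max_i\pi_i(\alpha)e^{D_i(\alpha)^2/4}.$$
We claim that $\sum_\alpha s(\alpha)\le1$. If $K\ge e^b$, this follows directly from Lemma 2.1. Otherwise, use $\pi_i\le\pi_i^{1/\tau_b}$, Hölder's inequality and Lemma 2.1 to get
$$S\sum_\alpha s(\alpha)\le K^{1-1/\tau_b}e^{b/\tau_b}\le eK.$$

Next define
$$\varphi_i(\alpha):=\frac{\pi_i(\alpha)}{Ss(\alpha)}\le e^{-D_i(\alpha)^2/4},\qquad\mu(\alpha,i):=\frac{\pi_i(\alpha)\varphi_i(\alpha)}n,\qquad\mu(\alpha):=\sum_i\mu(\alpha,i),$$
$$\lambda(\alpha):=\sqrt{s(\alpha)/\mu(\alpha)},\qquad\Gamma(\alpha,i):=\lambda(\alpha)\mu(\alpha,i).$$
The marginal $\Gamma(\alpha):=\sum_i\Gamma(\alpha,i)$ equals $\sqrt{s(\alpha)\mu(\alpha)}=s(\alpha)/\lambda(\alpha)$. Since $\sum_\alpha\mu(\alpha)\lambda(\alpha)^2\le1$, Cauchy–Schwarz gives, for every $X\ge0$,
$$\sum_{\alpha,i}\Gamma(\alpha,i)X(\alpha,i)\le\Big(\frac1n\sum_{\alpha,i}\pi_i(\alpha)\varphi_i(\alpha)X(\alpha,i)^2\Big)^{1/2}. \tag{4}$$
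In particular, $\Gamma$ has total mass at most one.

*Step 2: the marks.* With probability $1-\sum\Gamma(\alpha,i)$, the law $Q$ produces a null mark, at which $w_i=v_i=0$. With probability $\Gamma(\alpha,I)$, it selects the pair $(\alpha,I)$. It then sets $\ell=\lceil D_I(\alpha)\rceil$, draws $k\ge1$ with probability $2^{-k}$, and sets $\sigma=1/(\sqrt{b\tau_b}\,(\ell+k))$. With independent standard Gaussians $G,G'\in\mathbb R^d$ and $G''\in\mathbb R$, let
$$y=\alpha-x_I+\sigma G,\qquad y'=\alpha+G',\qquad a=\log\big(\lambda(\alpha)\varphi_I(\alpha)\big)+\psi_I-r_I+G''-\tfrac12 .$$
The mark is $\omega=(I,\ell,k,y,y',a)$. It does not include $\alpha$.

Define the following functions of the mark:
$$k_i:=\max\big\{1,\ \lceil\sqrt{b/\tau_b}\,\|x_i-x_I\|\rceil-\ell\big\},\qquad v_i:=\langle y',x_i\rangle,$$
$$w_i:=2^k\mathbf 1\{k=k_i\}\,S\exp\Big(a+r_I+b\langle x_I+y,\,x_i-x_I\rangle-\tfrac12b^2\sigma^2\|x_i-x_I\|^2\Big).$$
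On the event $\{k=k_i\}$ we have $b\sigma\|x_i-x_I\|\le1$. The triangle inequality gives $k_i\le D_i(\alpha)+1$.

*Step 3: moments.* Since $S\lambda(\alpha)\varphi_I(\alpha)=\pi_I(\alpha)/\Gamma(\alpha)$, substitution gives
$$w_i=e^{\psi_i}\cdot2^k\mathbf 1\{k=k_i\}\,\frac{\pi_i(\alpha)}{\Gamma(\alpha)}\,\xi_i .$$
Given $(\alpha,I,k)$ with $k=k_i$, the factor $\xi_i$ is lognormal with mean one, and its logarithm has variance at most $2$. Therefore
$$\mathbb E_Qw_i=e^{\psi_i},\qquad\mathbb E_Q[W_iv_i]=\sum_\alpha\pi_i(\alpha)\langle\alpha,x_i\rangle=\partial_b\psi_{b,\nu}(x_i).$$
Since $G'$ is independent of $(\alpha,w_i)$, we also have $\mathbb E_Q[v_i^2\mid w_i]\le2$.

The conditional third moment of $\xi_i$ is at most $e^6$, and $4^{D_i+1}\varphi_i\le4^{D_i+1}e^{-D_i^2/4}\le28$. Using $\pi_i=Ss\varphi_i$ and $\Gamma(\alpha)^2=s(\alpha)\mu(\alpha)$, we obtain
$$\frac1n\sum_i\mathbb E_QW_i^3\le\frac{e^6}n\sum_{\alpha,i}\frac{4^{D_i(\alpha)+1}\pi_i(\alpha)^3}{\Gamma(\alpha)^2}\le28e^6S^2\sum_{\alpha}\frac{s(\alpha)}{\mu(\alpha)}\sum_i\mu(\alpha,i)\le28e^6S^2 .$$
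So we may take $A=CM_b$.

*Step 4: relative entropy.* Let $\Pi$ give the null mark probability $\frac12$. Otherwise, let $I$ be uniform, let $\ell\ge0$ have probability $2^{-\ell-1}$, and let $k\ge1$ have probability $2^{-k}$, independently. Given these, let $y\sim N(0,\sigma^2I_d)$, $y'\sim N(0,I_d)$ and $a$ be independent, where $a$ has density $\frac12e^{-|a|}$.

To bound $\mathrm{KL}(Q\|\Pi)$, adjoin $\alpha$ to each non-null mark, drawing it from $\pi_I$ under $\Pi$. This cannot decrease the relative entropy. Note that $n\Gamma(\alpha,i)/\pi_i(\alpha)=\lambda\varphi_i$, and that the relative entropy of $N(t,1)$ with respect to the density $\frac12e^{-|a|}$ is at most $|t|+1$. With $\ell=\lceil D_i\rceil$, the chain rule gives
$$\mathrm{KL}(Q\|\Pi)\le\log2+\sum_{\alpha,i}\Gamma(\alpha,i)\Big[2|\log(\lambda\varphi_i)|+(\ell+1)\log2+\frac{\tau_b^2D_i^2}2\,\mathbb E_k(\ell+k)^2+|\psi_i-r_i|+2\Big].$$
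Because $D_i^2\le4\log(1/\varphi_i)$, the bracket is at most
$$C\tau_b^2(1+\log^2\varphi_i)+2|\log\lambda|+|\psi_i-r_i|.$$
We sum these three terms against $\Gamma$.

- The first contributes at most $C\tau_b^2$, by (4) and the boundedness of $\varphi(1+\log^2\varphi)^2$ on $(0,1]$.
- The second contributes at most $4$, since $\lambda|\log\lambda|\le1+\lambda^2$, $\sum\mu\le1$ and $\sum\mu\lambda^2\le1$.
- The third contributes at most $\|\psi-r\|_n\le u$, by (4).

So we may take $H=C\tau_b^2+u$.

*Step 5: the union over $r$.* By Lemma B.1, the derivatives belonging to measures with $\|\psi-r\|_n\le u$ have complexity at most $C\sqrt{M_b(\tau_b^2+u)}$. Let $r$ range over the cover of the vectors $\psi$ given by (F2). Then (F3) yields
$$\mathcal D(b)\le C\sqrt{M_b(\tau_b^2+u)}+C_1\mathcal G(b)/u$$
with an absolute constant $C_1$. Choose $u=4C_1\tau_b^2$. $\square$

### B.3 Proof of Proposition 2.1

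Since $\psi_{0,\nu}=0$, we have $\mathcal G(b)\le\int_0^b\mathcal D(t)\,dt$. Lemma B.2 and Grönwall's inequality give
$$\mathcal G(b)\le C\int_0^b\tau_t\sqrt{M_t}\,\exp\Big(\int_t^b\frac{dt'}{4\tau_{t'}^2}\Big)dt .$$
We have $\tau_t=1$ for $t\le\log K$, and $\tau_t=1+t-\log K$ afterwards. Hence the inner integral is at most $\frac14\log(M_b/M_t)+\frac14$. Splitting the outer integral at $\log M_b$ gives
$$\mathcal G(b)\le CM_b^{1/4}\int_0^b\tau_tM_t^{1/4}\,dt\le C\sqrt{M_b}\,(4+\tau_b^2).$$
For $b\le1$, the middle expression is at most $Cb$. The class contains $\psi_{b,\delta_0}=0$, so (F1) completes the proof. $\square$

### B.4 Proof of Theorem 2.1

*Upper bound.* By (3) and Proposition 2.1,
$$\Delta_n\le\frac{R^2}{\sqrt n}+\frac{C\min\{\beta,1\}\tau^2}\zeta\sqrt{\frac Mn}.$$
For $\beta\ge1$ the first term is absorbed by the second, because $\tau^2\sqrt M\ge(\tau+\log M)/2\ge\zeta R^2$. Finally, $\tau^2\sqrt M=\tau^2e^{-(\tau-1)/2}e^{\beta/2}\le Ce^{\beta/2}$.

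*Lower bound.* Suppose that every center is one of the vertices $Re_i$. Distinct vertices have kernel value $e^{-\beta}$. The loss at a vertex carrying $q$ centers is therefore smaller than the loss at an empty vertex by exactly
$$\frac{\Lambda(q)}\zeta,\qquad\Lambda(q):=\log\Big(1+\frac{q(e^\beta-1)}K\Big). \tag{5}$$

We pair the vertices, in the spirit of [BLL98]. Let $h=\lfloor M\rfloor$, and let $Z$ be uniform on $Re_1,\dots,Re_{2h}$. In each pair $\{Re_{2l-1},Re_{2l}\}$, put $q=\lfloor K/h\rfloor$ centers on a vertex of larger sample frequency. Put the remaining centers at $Re_{2h+1}$.

The occupied vertices have probability $\frac12$ and sample frequency $\frac12+\frac Y2$, with $Y$ as in Lemma A.1. Thus $F-\hat F=\Lambda(q)Y/(2\zeta)$. Since $q/K\ge1/(2M)$ and $\beta\ge1$,
$$\Lambda(q)\ge\log(1+e^{\tau-1}/4)\ge c\tau.$$
Lemma A.1 gives $\mathbb EY\ge\frac12\sqrt{h/n}$, and $h\ge M/2$. $\square$

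### B.5 Proofs of Theorem 2.2 and Corollary 2.1

*Lower bound.* Let $Z$ be uniform on $Re_1,\dots,Re_d$. Put $\lfloor K/n\rfloor\ge K/(2n)$ centers on each observed vertex, and the rest at $Re_{d+1}$. The observed vertices have probability at most $n/d$. Letting $d\to\infty$ and using (5), we get
$$\Delta_n\ge\frac1\zeta\log\Big(1+\frac{e^\beta-1}{2n}\Big)\ge\frac{\beta-\log(2n)}\zeta. \tag{6}$$

*Upper bound.* This part uses only $n\le e^\beta$ and holds for all $\nu\in\mathcal N_\infty$. Rescale the data to the unit ball, and let $\bar x$ and $\hat x$ be the population and sample means. Put $b=\log n$ and $\nu'(\alpha)\propto\nu(\alpha)e^{(\beta-b)\langle\alpha,\bar x\rangle}$. Let $\pi'_x$ be the soft labels for $(b,\nu')$. Up to an additive constant,
$$\psi_{\beta,\nu}=\psi_{b,\nu'}+\rho,\qquad\rho(x):=\log\mathbb E_{\pi'_x}e^{(\beta-b)\langle\alpha,x-\bar x\rangle}.$$

The map $x\mapsto\mathbb E_{\pi'_x}\alpha$ is monotone, because its derivative is $b$ times a covariance matrix. Together with Jensen's inequality, this gives
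$$(\beta-b)\big\langle\mathbb E_{\pi'_{\bar x}}\alpha,\ x-\bar x\big\rangle\le\rho(x)\le(\beta-b)\|x-\bar x\|.$$
Since $P\|x-\bar x\|^2\le1$, we have $0\le P\rho\le\beta-b$. Consequently,
$$|(P_n-P)\rho|\le(\beta-b)\max\big\{P_n\|x-\bar x\|,\ 1+\|\hat x-\bar x\|\big\}.$$
The right side does not depend on $\nu$, and its mean is at most $(\beta-b)(1+2/\sqrt n)$.

Proposition 2.1 with $K=\infty$ bounds the contribution of $\psi_{b,\nu'}$ by $C\sqrt{e^b/n}=C$. (For $n=1$ this contribution is zero.) Substituting into (3) proves Theorem 2.2.

*The corollary.* For $n\ge e^\beta$, it follows from Theorem 2.1. For $n\le e^\beta$, the claimed rate is of order $(1+\beta-\log n)/\zeta$. The lower bound then follows from the first inequality in (6). The upper bound follows from the one just proved, since $\beta/\sqrt n\le1+\beta-\log n$. $\square$

### B.6 Proof of Theorem 2.3

Dividing all points by $R$ and replacing $\zeta$ by $\zeta R^2$ preserves both (2) and $\zeta f$. We may therefore take $R=1$ and $\zeta=\beta/2$. Put
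$$q:=\frac K{3m},\qquad a:=\frac{2\eta}q=\frac{6m\eta}K\le1,\qquad N:=\Big\lceil\frac{28m}a\Big\rceil.$$
Divide time into consecutive blocks of $N$ steps. Call a block *balanced* if it presents only $e_1,\dots,e_m$ and presents each of them at least $7/a$ times.

**Lemma B.3.** *Suppose that initially $q_i\in[q,6q]$ centers lie at $e_i$ for each $i\le m$, where $\sum_iq_i=K$. Then throughout any initial run of balanced blocks,*
$$|\zeta f(\theta^{(t)};e_i)+\log q_i|\le\tfrac1{100}\quad(i\le m),\qquad\zeta f(\theta^{(t)};e_i)\ge\beta-\log(2K)\quad(i>m).$$

*Proof.* Centers that start together stay together. Let $\delta_i$ be the distance of group $i$ from $e_i$.

Suppose that every $\delta_i$ is at most $1/(10\beta)$. Then a center has kernel value at least $e^{-1/200}$ at its own vertex and at most $2e^{-\beta}$ at any other vertex. For $i\le m$, the kernel sum at $e_i$ therefore lies between $q_ie^{-1/200}$ and $q_i(1+6me^{-\beta})$. For $i>m$, it is at most $2Ke^{-\beta}$. These estimates imply both conclusions, so it suffices to maintain the bound on the $\delta_i$.

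Under that bound, a center's soft label lies in $[1/(7q),1/q]$ at its own vertex. At any other presented vertex, it is at most $3e^{-\beta}/q$. By (2), presenting $e_i$ multiplies $\delta_i$ by a number in $[0,1-a/7]$. Presenting another vertex increases $\delta_i$ by at most $6ae^{-\beta}$. The total increase in one block is at most
$$\kappa:=6ae^{-\beta}N\le174\,me^{-\beta}\le\frac1{30\beta}.$$

Assume that all $\delta_i\le2\kappa$ at the start of a balanced block. By induction over its steps, all $\delta_i\le3\kappa\le1/(10\beta)$ throughout the block. At its end,
$$\delta_i\le2\kappa(1-a/7)^{7/a}+\kappa\le2\kappa.$$
Initially $\delta_i=0$, so induction over blocks proves the lemma. $\square$

*Index sequences.* Suppose that the sample consists of the vertices $e_1,\dots,e_m$, each with frequency at least $1/(2m)$. If SGD cycles through these vertices, every block is balanced.

Under i.i.d. uniform indices, each vertex has expected count at least $14/a$ in a block. By the Chernoff bound, its count is below $7/a$ with probability at most $e^{-1/a}$. Hence the first $\lceil t_0/N\rceil$ blocks are balanced with probability at least $1-(m+t_0)e^{-1/a}$. It remains to check the frequency condition and to evaluate the error under Lemma B.3.

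*Setting (a).* The frequency condition fails with probability at most $me^{-n/(8m)}\le1/m$.

Before seeing the sample, allot $K_l\in\{\lfloor2K/m\rfloor,\lceil2K/m\rceil\}$ centers to the pair $\{e_{2l-1},e_{2l}\}$, with $\sum_lK_l=K$. Put $q_l^-=\lfloor K_l/3\rfloor$ of them on a vertex of smaller sample frequency, and $q_l^+=K_l-q_l^-$ on the other vertex. Then $q_l^\pm\in[q,6q]$ and $q_l^+\ge2q_l^-$.

By Lemma B.3, $\zeta(F-\hat F)(\theta^{(t)})\ge X$, where
$$X:=\frac{\log2}2\,Y+\sum_l\Big(\hat p_{2l-1}+\hat p_{2l}-\frac2m\Big)\log\sqrt{q_l^+q_l^-}-\frac1{100}\sum_i\Big|\hat p_i-\frac1m\Big|.$$
The middle sum has mean zero, so Lemma A.1 gives $\mathbb EX\ge0.11\sqrt{m/n}$. Changing one sample changes $X$ by at most $(\log2+\log6+0.02)/n\le3/n$. By McDiarmid's inequality, $X\ge\frac1{20}\sqrt{m/n}$ with probability at least $1-e^{-cm}$.

*Setting (b).* With probability at least $1-n^2/d\ge1-1/n$, the samples are distinct. Relabel them $e_1,\dots,e_n$. The frequency condition then holds. Spreading the centers evenly gives $q_i\in[K/(2n),2K/n]\subset[q,6q]$.

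Lemma B.3 and the trivial bound $\zeta f\ge-\log K$ give
$$\zeta\hat F(\theta^{(t)})\le\log\frac{2n}K+\frac1{100},\qquad\zeta F(\theta^{(t)})\ge\beta-\log(2K)-\frac{\beta n}d.$$
Since $\beta n/d\le1$, the difference is at least $\beta-\log n-3$. $\square$

## C Proof of Corollary 3.1

For a probability measure $\nu$ on $\mathcal B_R^d$, put
$$f_\nu(x):=-\zeta^{-1}\log\int e^{-\zeta\|x-y\|^2}d\nu(y).$$
Up to an additive constant, $\log p_\nu=-\zeta f_\nu$. Each $f_\nu$ is a uniform limit on the ball of functions of the form (3) with weights in $\mathcal N_\infty$. The upper bounds in Appendices B.4 and B.5 allow arbitrary weights, so they apply to this class. The class contains every loss (1) up to a constant, so the lower bounds apply too. This gives the rate for $\log p_\nu$.

It remains to show that
$$\sup_\nu|(P_n-P)f_\nu|=\sup_Q|\mathrm{OT}_\zeta(P_n,Q)-\mathrm{OT}_\zeta(P,Q)|.$$
The semi-dual formula [GCPB16] states that
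$$\mathrm{OT}_\zeta(P,Q)=\sup_{u\in C(\mathcal B_R^d)}\Big\{\int u\,dQ-\frac1\zeta\int\log\Big(\int e^{\zeta(u(y)-\|x-y\|^2)}dQ(y)\Big)dP(x)\Big\}.$$
For fixed $u$ and $Q$, the expression in braces is $Pf_\nu$ plus a constant independent of $P$, where $d\nu\propto e^{\zeta u}dQ$. Hence the supremum over $Q$ is at most the supremum over $\nu$.

Conversely, the Gibbs variational formula and the chain rule for relative entropy give
$$Pf_\nu=\inf_Q\big\{\mathrm{OT}_\zeta(P,Q)+\zeta^{-1}\mathrm{KL}(Q\|\nu)\big\}.$$
Applying this identity to both $P$ and $P_n$ gives the reverse inequality. $\square$
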